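# Runtime Analysis of Contiguous Hypermutation in MOEA/D: Exact Pareto Sets of Random Adjacent MNK-Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime guarantees for somatic contiguous hypermutation (CHM) in multi-objective optimization have so far concerned hand-made benchmarks with explicitly known Pareto sets. This paper proves a guarantee for random MNK-landscapes with adjacent interactions. Let the number of objectives $m\ge2$ and the epistasis $K\ge1$ be constants. With probability $1-O(1/n)$ over the landscape, a mutation-only MOEA/D using CHM with a constant flip probability $0<r<1$ finds **every** Pareto optimal solution in expected polynomial time, from every initial population. The algorithm uses penalty-based boundary intersection, a fixed reference point and global replacement. Its penalty and its number $N$ of subproblems are sufficiently large polynomials. For $K=r=1$, the expected runtime is $O(Nn^2\log n)$. The guarantee fails for standard bit mutation: from some initial population, the same algorithm needs $n^{\Omega(\log n/\log\log n)}$ expected evaluations to find a single Pareto optimal solution. For $K\ge2$, it also fails for CHM with $r=1$.

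## Introduction

Artificial immune systems are randomized search heuristics whose mutation operators change many bits at once. Somatic contiguous hypermutation (CHM), introduced by Kelsey and Timmis (2003), picks a random region of the string and flips each bit in it with probability $r$. On several single-objective problems it provably outperforms standard bit mutation (SBM) (Jansen and Zarges 2011; Corus et al. 2017; Xia and Zhou 2018).

Huang and Zhou (2020) analyzed CHM with $r=1$ in MOEA/D, the decomposition-based multi-objective evolutionary algorithm (MOEA) of Zhang and Li (2007). They proved $O(Nn^2\log n)$ bounds on five benchmarks and concluded that the combination is promising for multi-objective optimization. Corus, Oliveto, and Yazdani (2025) studied a faster operator on such benchmarks. On all five problems, the entire Pareto front can be generated by single mutations of one string. These results therefore leave open whether the combination can solve a broad class of problems that lack this structure.

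Other analyses of MOEA/D do not answer the question. Guarantees for finding or approximating the front mostly concern explicit benchmarks (Li et al. 2016; Doerr, Krejca, and Weeks 2024; Zhang et al. 2026; Tu, Zheng, and Doerr 2026). For minimum weight base problems, Do et al. (2023) proved that a tailored MOEA/D finds the extreme points of the convex hull of the front. Solutions below that hull are harder to reach, because Pareto sets need not be connected by local moves (Gorski, Klamroth, and Ruzika 2011).

In this paper, we analyze random MNK-landscapes (Aguirre and Tanaka 2007) with adjacent interactions. MNK-landscapes are a standard experimental test bed for MOEAs. For constant $m\ge2$ and $K\ge1$, we prove that the following statements hold on almost every landscape.

- MOEA/D with CHM computes the exact Pareto set in expected polynomial time from every initial population, if $r\in(0,1)$ is constant or $r=K=1$ (Theorem 1). We use penalty-based boundary intersection (PBI) with a fixed reference point and offer every offspring to all subproblems. The penalty and the number of subproblems are large polynomials.
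- With SBM, the same algorithm needs superpolynomial time from some initial population. If $K\ge2$, then CHM with $r=1$ never succeeds from some initial population (Theorem 2).

To our knowledge, Theorem 1 is the first polynomial runtime guarantee for an MOEA computing the whole Pareto set of a random landscape with interacting bits. The degree of the polynomial is large, and we do not optimize it.

The proof rests on a useful effect of a large PBI penalty, a setting that can otherwise slow convergence (Huang et al. 2021). All Pareto optimal solutions lie in a layer of thickness $O(\log^2n/n)$ below the convex hull of the objective vectors. This layer contains only polynomially many solutions, and CHM can walk through it. A large penalty makes MOEA/D retain each solution of the layer once it is found, even a dominated one.

Several ingredients have earlier sources. Combining a small optimality gap with a count of near-optimal solutions comes from the study of random integer programs (Goldberg and Marchetti-Spaccamela 1984; Dyer and Frieze 1989; Dey, Dubey, and Molinaro 2021; Borst, Dadush, and Mikulincer 2023). Lemma 3 adapts an argument of Lueker (1998). Lemma 6 is related to the winner-gap bounds of Röglin and Teng (2009), who proved polynomial bounds on the expected size of random Pareto sets. Splitting the difference of two strings into independent parts also underlies partition crossover (Tinós, Whitley, and Chicano 2015). Keeping inferior stepping stones is the idea behind MAP-Elites (Mouret and Clune 2015).

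## Preliminaries

### CHM Operator

Write $[a..b]$ for the integers from $a$ to $b$. The bits of $x\in\{0,1\}^n$ are $x[0],\dots,x[n-1]$, with indices taken modulo $n$. An *arc* is a set of cyclically consecutive positions. We use the operator called CHM2 by Huang and Zhou (2020).

**Definition 1** (CHM (Jansen and Zarges 2011))**.** *Draw $p\in[0..n-1]$ and $l\in[0..n]$ independently and uniformly. Flip each of $x[p],\dots,x[p+l-1]$ independently with probability $r$.*

SBM flips every bit independently with probability $1/n$.

### Analyzed Problem

**Definition 2** (Adjacent MNK-landscape)**.** *For $i\in[0..n-1]$, let $W_i:\{0,1\}^{K+1}\to[0,1]^m$ be a table with window $[i..i+K]$. The entries $W_i(a)$ are independent random vectors, each with a density on $[0,1]^m$ that takes values in $[1/\phi,\phi]$. The task is to maximize*
$$F(x)=\big(f_1(x),\dots,f_m(x)\big)=\sum_{i=0}^{n-1}W_i\big(x[i],\dots,x[i+K]\big).$$

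Up to scaling by $1/n$, the classical model is the case $\phi=1$. Larger $\phi$ allows non-identical tables and correlated objectives.

We say that $x$ *weakly dominates* $y$ if $F(x)\ge F(y)$ in every coordinate, and *dominates* $y$ if in addition $F(x)\neq F(y)$. Undominated strings are *Pareto optimal* and form the *Pareto set* (PS).

Throughout, $m\ge2$, $K\ge1$, $\phi\ge1$ and $r$ are constants on which other constants may depend, and $n$ is sufficiently large. *With high probability* (w.h.p.) means with probability $1-O(1/n)$ over the landscape. We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, $e_j$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

A *direction* is a unit vector $\mu\in\mathbb R^m$. Define
$$\operatorname{gap}_\mu(x)=\max_y\ \mu\cdot\big(F(y)-F(x)\big),\qquad S(\gamma)=\{x:\operatorname{gap}_\mu(x)\le\gamma\text{ for some direction }\mu\}.$$
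Then $\operatorname{gap}_\mu(x)\le\sqrt m\,n$ and $|\operatorname{gap}_\mu(x)-\operatorname{gap}_\nu(x)|\le\sqrt m\,n|\mu-\nu|$.

A direction $\mu$ has *type* $\sigma\in\{\pm1\}^m$ if $\sigma_j\mu_j\ge0$ for all $j$. For every $\sigma$ we fix a *net* of $O(n^{3m})$ directions of type $\sigma$, such that each direction of that type is within $n^{-3}$ of the net.

### Analyzed Algorithm

The weight vectors are all $\lambda\in\{0,\frac1H,\dots,1\}^m$ with coordinate sum $1$ (Das and Dennis 1998). There are $N=\binom{H+m-1}{m-1}$ of them. We fix the reference point $z=2n\mathbf 1$, which requires no knowledge of the instance. With $u=\lambda/|\lambda|$, the PBI subproblem with penalty $\theta\ge0$ minimizes
$$g(x|\lambda)=d_1(x)+\theta d_2(x),\qquad d_1(x)=u\cdot(z-F(x)),\qquad d_2(x)=|z-F(x)-d_1(x)u|.$$
Our lower bounds also cover the weighted sum $\lambda\cdot(z-F(x))$ and the Tchebycheff function $\max_j\lambda_j|z_j-f_j(x)|$.

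**Algorithm 1** Mutation-only MOEA/D

**Input:** $F$, $g$, $H$, a neighbor size $T$, and initial solutions $x_1,\dots,x_N$.

1. Set $P=\emptyset$. Let $B_k$ index the $T$ weight vectors closest to $\lambda^k$.
2. In each generation, do the following for $k=1,\dots,N$:
   - Create the offspring $y=\mathit{mutate}(x_k)$.
   - For each $j\in B_k$ with $g(y|\lambda^j)\le g(x_j|\lambda^j)$, set $x_j=y$.
   - Delete from $P$ all members weakly dominated by $y$. Add $y$ unless a member dominates it.

This is the algorithm of Huang and Zhou (2020), except for the choice of $g$ and $z$ and the arbitrary initialization. Runtime is the number of evaluations of $F$, so a generation costs $N$.

## Analysis on the Landscape Structure

In this section, we show that the PS lies in a thin layer whose solutions are few and well separated. We first identify constant-size patterns that cut the landscape into short independent parts.

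Let $L=3K+1$ and $\varepsilon=1/(8L)$. Divide the positions into consecutive *slots* of length $2L+1$, with fewer than $2L+1$ positions left over. Consider a slot $[c-L..c+L]$. Its *guard* is $[c-K..c+K]\setminus\{c\}$. Its *inner* tables are those whose windows lie in the slot. An entry of an inner table is *regular* if its pattern has no 1-bit at any position other than $c$.

**Definition 3** (Gadget)**.** *A slot is a $\sigma$-gadget if all regular entries are within maximum-norm distance $\varepsilon$ of $(\mathbf 1+\sigma)/2$, and all other entries of its inner tables are within that distance of $(\mathbf 1-\sigma)/2$. Its switch vector $v_c$ is the change of $F$ when $x[c]$ goes from 0 to 1 while the guard is zero.*

**Lemma 1.** *Suppose that $x$ has a 1-bit in the guard of a $\sigma$-gadget. Then one can set some bits of that slot to 0 so that $\mu\cdot F$ increases by at least $1/2$ for every direction $\mu$ of type $\sigma$.*

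*Proof.* By reflecting objectives, assume $\sigma=\mathbf 1$. Since $\|\mu\|_1\ge1$, it suffices to gain $1/2$ in every objective. An inner table gains at least $1-2\varepsilon$ when it moves from an irregular to a regular entry. It loses at most $\varepsilon$ when it moves between regular entries. There are at most $2L$ inner tables.

Suppose first that $x$ uses irregular entries in all tables of $[c-L..c-K-1]$, or in all tables of $[c+1..c+L-K]$. Each range has $2K+1$ tables. Set the whole slot to zero. This affects only $2K$ non-inner tables, so the gain is at least
$$(2K+1)(1-2\varepsilon)-2L\varepsilon-2K\ge1-4L\varepsilon=1/2.$$

Otherwise the slot contains an all-zero window on each side of $c$. Set all bits between these two windows to zero. Only inner tables are affected, and all affected tables end at regular entries. The 1-bit in the guard lies between the windows, so some affected table used an irregular entry. The gain is at least $1-2\varepsilon-2L\varepsilon\ge1/2$. □

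A string is *$\sigma$-clean* if it is zero on the guards of all $\sigma$-gadgets. Removing these guards leaves arcs, which we call *$\sigma$-blocks*. No window meets two blocks. Hence every clean string satisfies
$$F(x)=F(0^n)+\sum_{\text{blocks }B}F_B(x),\qquad |F_B(x)|\le\sqrt m\,(\#B+K),\tag{1}$$
where $F_B$ depends only on the bits in $B$.

For a possibly empty set $I$ of positions in the second half of the string, let $Y_I$ be the set of strings that are zero on $I$. Let $Q_I$ be the convex hull of $F(Y_I)$.

**Lemma 2.** *There are constants $\kappa,\beta>0$ and $\rho\in(0,1)$, and a length $\ell_0=\Theta(\log n)$, with the following properties.*

*(i) For every $\sigma$ and every Borel set $A\subseteq\{v:|v|\le\rho\}$, each slot is independently a $\sigma$-gadget with switch vector in $A$ with probability at least $\kappa\operatorname{vol}(A)$.*

*(ii) W.h.p., all $\sigma$-blocks, for all $\sigma$, have length at most $\ell_0$.*

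*(iii) W.h.p., every $Q_I$ contains the ball of radius $\beta n$ around $F(0^n)$.*

*Proof.* Different slots have disjoint sets of inner tables, and each slot is a $\sigma$-gadget with probability $\Omega(1)$. Conditioned on this event, its entries remain independent, with densities at least $\phi^{-2}$ times the uniform densities on their cubes of side $\varepsilon$. The switch vector is a sum of $K+1$ differences formed from $2K+2$ distinct regular entries. For uniform entries, its density is continuous and positive at $0$. This proves (i).

For a large constant $C$, a given run of $C\ln n$ slots contains no $\sigma$-gadget with probability at most $n^{-2}$. A union bound gives (ii).

By (i) and Chernoff bounds, w.h.p. the following holds for each $j$ and each sign. The first half contains $\Omega(n)$ $\mathbf 1$-gadgets whose switch vectors are within $\rho/(4\sqrt m)$ of $\pm\rho e_j/2$. Every direction $\mu$ has a coordinate with $|\mu_j|\ge1/\sqrt m$. Thus $\Omega(n)$ of these gadgets satisfy $\mu\cdot v_c\ge\rho/(4\sqrt m)$. Setting their centers to 1 in $0^n$ gives $y\in Y_I$ with $\mu\cdot(F(y)-F(0^n))\ge\beta n$. As this holds for every $\mu$, convexity gives (iii). □

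We will combine switch vectors to hit prescribed points very precisely. The next lemma uses the volume-growth argument of Lueker (1998).

**Lemma 3.** *There is a constant $\alpha\in(0,1/4]$ such that the following holds for every sufficiently large multiple $M$ of 4. Let $V_1,\dots,V_M$ be independent and uniform on $2e_m+[-1,1]^m$. With probability at least $1-e^{-\alpha M}$, every point within distance $\alpha M$ of $Me_m$ is within distance $e^{-\alpha M}$ of a subset sum of the $V_i$.*

*Proof.* Write $M=4s$. Put $D_i=V_{2i}-V_{2i-1}$ for $i\in[1..2s]$, and $V=\sum_{i=1}^{2s}V_{2i-1}$. Adding any subset sum of the $D_i$ to $V$ gives a subset sum of the $V_i$. The $D_i$ are independent, with density at least $4^{-m}$ on $[-1,1]^m$.

We use $D_1,\dots,D_s$ to approximate all points of $\Lambda=[-\frac12,\frac12]^m$. For $\eta\in(0,1)$, define
$$A_0=[-\eta/2,\eta/2]^m,\qquad A_t=A_{t-1}\cup\big((A_{t-1}+D_t)\cap\Lambda\big).$$
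Let $\pi_t=\operatorname{vol}(A_t)$ and $Z_t=(1-\pi_t)/\pi_t$. Condition on $A_{t-1}$, suppose $\pi=\pi_{t-1}<1$, and write $\pi_t-\pi=X\pi(1-\pi)$. The increment is at most $\min\{\pi,1-\pi\}$, so $0\le X\le2$. Each point of $\Lambda\setminus A_{t-1}$ is added with probability at least $4^{-m}\pi$, so $\mathbb E[X]\ge4^{-m}$. Moreover,
$$Z_t=Z_{t-1}\Big(1-\frac{X}{1+X(1-\pi)}\Big)\le Z_{t-1}(1-X/3).$$
Thus $\mathbb E[Z_s]\le\eta^{-m}(1-4^{-m}/3)^s$.

Take $\eta=e^{-\alpha_0s}$ for a small constant $\alpha_0>0$. By Markov's inequality, $1-\pi_s<(\eta/2)^m$ with probability $1-e^{-\Omega(s)}$. In that case every point of $\Lambda$ is within maximum-norm distance $\eta/2$ of $A_s$, and hence within $\eta$ of a subset sum of $D_1,\dots,D_s$.

We use $D_{s+1},\dots,D_{2s}$ to move distant targets into $\Lambda$. By Chernoff bounds, there is a constant $\alpha_1>0$ such that, with probability $1-e^{-\Omega(s)}$, each of the $2m$ disjoint sets $\{d:\|d\mp e_j/2\|_1\le1/4\}$ contains at least $\alpha_1s$ of these vectors. Consider a target $w$ with $\|w\|_1\le\alpha_1s/4$. While some $|w_j|>1/2$, subtract an unused vector near $\operatorname{sign}(w_j)e_j/2$. Each step lowers $\|w\|_1$ by at least $1/4$, so the vectors suffice to reach $\Lambda$.

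Finally, Hoeffding's inequality gives $\|V-Me_m\|_1\le\alpha_1s/8$ with probability $1-e^{-\Omega(s)}$. The three events together imply the claim for small $\alpha$. □

**Lemma 4.** *For every constant $b_0\ge1$ there is $\gamma=\Theta(\log^2n/n)$ such that w.h.p. the following holds. For every $I$ in the second half, every direction $\mu$, and every $p^*\in Q_I$ maximizing $\mu\cdot p$ over $Q_I$, some $y\in Y_I$ satisfies*
$$|F(y)-(p^*-\gamma\mu)|\le n^{-b_0}.$$

*Proof.* We first round $p^*$ to a solution. Let $\mu$ have type $\sigma$. The repair in Lemma 1 stays in $Y_I$, so all maximizers of $\mu\cdot F$ on $Y_I$ are $\sigma$-clean. By Eq. (1), they are obtained by maximizing in each block separately. The point $p^*$ is a convex combination of their objective vectors.

The Shapley–Folkman lemma (Starr 1969) states that every point of $\operatorname{conv}(A_1+\dots+A_k)\subseteq\mathbb R^m$ is a sum of points $a_i\in\operatorname{conv}A_i$, with $a_i\in A_i$ for all but at most $m$ indices. Apply it to the blocks and round the exceptional ones. By Lemma 2(ii), this gives a maximizer $x\in Y_I$ with
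$$|F(x)-p^*|\le R:=2m^{3/2}(\ell_0+K).$$

We next select gadgets that correct this error. Put $\rho'=\rho/(2\sqrt m)$. Choose a multiple $M=\Theta(\log n)$ of 4 such that
$$\alpha M\ge (R+1)/\rho'+1\qquad\text{and}\qquad e^{-\alpha M}\le n^{-b_0-3m}.$$
Let $\delta=C\ln n/n$ for a large constant $C$, and set $\gamma=M\delta$.

For $\nu$ in the net of type $\sigma$, let $\Psi_\nu$ be a linear map that sends $e_1,\dots,e_{m-1}$ to orthogonal vectors of length $\rho'$ perpendicular to $\nu$, and sends $e_m$ to $-\delta\nu$. The box $A_\nu=\Psi_\nu(2e_m+[-1,1]^m)$ lies in the ball of radius $\rho$ and has volume $\Theta(\delta)$.

By Lemma 2(i) and rejection sampling, we can mark each slot of the first half independently with probability $\kappa\operatorname{vol}(A_\nu)$, so that marked slots are $\sigma$-gadgets whose switch vectors are independent and uniform on $A_\nu$. For large $C$, the expected number of marks is at least $2M$. So at least $M$ slots are marked with probability at least $1-e^{-M/4}$. Apply Lemma 3 to the vectors $\Psi_\nu^{-1}v_c$ of the first $M$ marked slots. By a union bound, w.h.p. its conclusion holds for all directions of all nets. This event does not depend on $I$, $\mu$ or $p^*$.

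Now take $\nu$ in the net with $|\nu-\mu|\le n^{-3}$. Each gadget marked for $\nu$ has $\mu\cdot v_c\le-\delta+n^{-3}<0$, so the maximizer $x$ has $x[c]=0$. We can therefore add any subset sum of these switch vectors to $F(x)$ while staying in $Y_I$.

The required correction $w=p^*-\gamma\mu-F(x)$ satisfies $|w|\le R+1$ and $\mu\cdot w=-\gamma$. The last coordinate of $\Psi_\nu^{-1}w$ is $-\nu\cdot w/\delta=M+o(1)$. The other coordinates together have norm at most $(R+1)/\rho'$. Thus $\Psi_\nu^{-1}w$ is within $\alpha M$ of $Me_m$. Since $\Psi_\nu$ does not increase distances, some subset sum is within $n^{-b_0}$ of $w$. □

**Lemma 5.** *There is $\gamma_0=\Theta(\log^2n/n)$ such that w.h.p. every Pareto optimal $x$ has $\operatorname{gap}_\mu(x)\le\gamma_0$ for some direction $\mu\ge0$.*

*Proof.* Use Lemma 4 with $I=\emptyset$ and $b_0=1$. Let $t\ge0$ be maximal such that $F(x)+t\mathbf 1$ lies in the polyhedron $Q_\emptyset-\mathbb R^m_{\ge0}$. At this boundary point the polyhedron has an outer unit normal $\mu\ge0$. Choose $p^*\in Q_\emptyset$ with $p^*\ge F(x)+t\mathbf 1$. Then $p^*$ maximizes $\mu\cdot p$ over $Q_\emptyset$, and $\operatorname{gap}_\mu(x)=t\|\mu\|_1\le\sqrt m\,t$.

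Lemma 4 gives $y$ with $F(y)\ge F(x)+(t-\gamma-1/n)\mathbf 1$. Since $y$ does not dominate $x$, we have $t\le\gamma+1/n\le2\gamma$. Set $\gamma_0=2\sqrt m\,\gamma$. □

We now count the solutions with such a small gap. The following bound does not use adjacency.

**Lemma 6.** *Let $n'=2^{K+1}n$. For every fixed direction $\mu$ and every $\gamma>0$,*
$$\mathbb E\big[\#\{x:\operatorname{gap}_\mu(x)\le\gamma\}\big]\le\exp\Big(2\sqrt{8\sqrt m\,\phi\,\gamma\,n'}\Big).$$

*Proof.* Identify each string with the set of table entries that it uses, and give entry $W_i(a)$ the weight $\mu\cdot W_i(a)$. These $n'$ weights are independent. Their densities are at most $\psi=\sqrt m\,\phi$, because some $|\mu_j|\ge1/\sqrt m$. Let $\mathcal S$ be the family of sets with gap at most $\gamma$.

A family *shatters* a set $J$ if every subset of $J$ is the intersection of $J$ with a member of the family. Every finite family shatters at least as many sets as it has members (Pajor 1985). It thus suffices to count the sets shattered by $\mathcal S$.

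Fix a set $J$ of $k\ge1$ entries that is shattered by the family of all strings, and condition on the weights outside $J$. For $A\subseteq J$, let $h_A$ be the largest weight outside $J$ of a string whose intersection with $J$ is $A$. Let $w\in\mathbb R^J$ be the weight vector on $J$, and let $w(A)$ be its sum over $A$. If $\mathcal S$ shatters $J$, then each number $h_A+w(A)$ lies between the optimum minus $\gamma$ and the optimum. Hence
$$|h_A+w(A)-h_\emptyset|\le\gamma\qquad\text{for all }A\subseteq J.\tag{2}$$

If $w$ and $w'$ both satisfy Eq. (2), then $|w(A)-w'(A)|\le2\gamma$ for all $A$. Applying this to the positive and to the negative coordinates of $w-w'$ gives $\|w-w'\|_1\le4\gamma$. So the solutions of Eq. (2) lie in an $\ell_1$-ball of volume $(8\gamma)^k/k!$. Therefore,
$$\mathbb E[\#\mathcal S]\le\sum_{k\ge0}\binom{n'}k\frac{(8\psi\gamma)^k}{k!}\le\sum_{k\ge0}\frac{(8\psi\gamma n')^k}{(k!)^2}\le\exp\big(2\sqrt{8\psi\gamma n'}\big).\qquad\square$$

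**Lemma 7.** *There are constants $b_1,b_2>0$ such that w.h.p. $\#S(\gamma_0+1/n)\le n^{b_1}$ and, for all distinct $x,y\in S(\gamma_0+1/n)$, the point $F(x)$ has distance more than $n^{-b_2}$ from the line through $z$ and $F(y)$.*

*Proof.* Each member of $S(\gamma_0+2/n)$ has gap at most $\gamma_0+3/n$ in some net direction. By Lemma 6, the expected size of this set is $O(n^{3m})e^{O(\log n)}$. Markov's inequality gives $\#S(\gamma_0+2/n)\le n^{b_1}$ w.h.p.

Round every coordinate of every entry down to a multiple of $n^{-3}$. This changes gaps by $O(n^{-2})$. Let $\tilde S$ be the set $S(\gamma_0+1.5/n)$ of the rounded landscape. Then
$$S(\gamma_0+1/n)\subseteq\tilde S\subseteq S(\gamma_0+2/n).$$
Condition on a rounded landscape with $\#\tilde S\le n^{b_1}$. Now $\tilde S$ is fixed, and the entries are independent with densities at most $\phi^2n^{3m}$.

For distinct $x,y\in\tilde S$, choose an entry used by $x$ but not by $y$, and condition on all other entries. This fixes the line through $z$ and $F(y)$. Since $m\ge2$, the points of a unit cube within distance $n^{-b_2}$ of a line have volume $O(n^{-b_2})$. So the pair violates the claim with probability $O(n^{3m-b_2})$. A union bound with $b_2=2b_1+3m+1$ completes the proof. □

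## Analysis on MOEA/D with CHM

In this section, we fix a landscape for which the conclusions of Lemmas 2, 5 and 7 hold. All remaining randomness comes from the algorithm. We begin with one lemma on selection and one on mutation.

**Lemma 8.** *Consider PBI with $T=N$, $\theta\ge4m$ and $\zeta:=2m^{3/2}n\theta/H\le1$. Every string $y$ has a subproblem, called its keeper, with the following property. At all times after $y$ has been created as an offspring, the current solution $x$ of the keeper satisfies:*

*(i) $\operatorname{gap}_\mu(x)\le\operatorname{gap}_\mu(y)+2\sqrt m\,\zeta$ for every direction $\mu\ge0$;*

*(ii) $F(x)$ is within distance $5\sqrt m\,n/\theta$ of the line through $z$ and $F(y)$.*

*Proof.* Choose as keeper a weight vector $\lambda$ within maximum-norm distance $1/H$ of $(z-F(y))/\|z-F(y)\|_1$. We have $z-F(y)\in[n,2n]^m$ and $H\ge4m$. So every coordinate of $u=\lambda/|\lambda|$ is at least $1/(4m)$, and $d_2(y)\le2mn\sqrt m/H=\zeta/\theta$.

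The keeper is offered $y$, and its $g$-value never increases. Thus $g(x|\lambda)\le g(y|\lambda)$, which gives
$$d_1(y)-d_1(x)\ge\theta d_2(x)-\zeta.$$
Write $z-F(x)=d_1(x)u+x^\perp$, where $|x^\perp|=d_2(x)$, and likewise for $y$. Since $\theta u_j\ge1$, every objective satisfies
$$f_j(x)-f_j(y)\ge(\theta d_2(x)-\zeta)u_j-d_2(x)-d_2(y)\ge-2\zeta.$$
This proves (i).

For (ii), note that $\theta d_2(x)\le g(y|\lambda)\le2\sqrt m\,n+\zeta$. Also $t:=d_1(x)/d_1(y)\le2$, because $u\ge0$ and $z-F$ takes values in $[n,2n]^m$. The point $z-t(z-F(y))$ lies on the line, and its distance from $F(x)$ is
$$|x^\perp-ty^\perp|\le d_2(x)+2d_2(y)\le5\sqrt m\,n/\theta.\qquad\square$$

For a direction $\mu\ge0$, fix a maximizer $x^\mu$ of $\mu\cdot F$. Consider the positions where a string $x$ differs from $x^\mu$, and join two of them if they share a window. We call the connected components the *clusters* of $x$. The *cost* of a cluster is the gap of the string obtained by flipping only that cluster in $x^\mu$, so costs are nonnegative. No window meets two clusters. Hence flipping any family of these clusters in $x^\mu$ yields a string whose gap is the sum of their costs.

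**Lemma 9.** *Suppose that $0<r<1$ or $r=K=1$. There is $q\ge n^{-O(1)}$, with $q=\frac1{n(n+1)}$ if $r=K=1$, such that the following holds for every direction $\mu\ge0$ and every $x$.*

*(i) The CHM offspring $x'$ of $x$ satisfies $\Pr[x'=x]\ge q$ and*
$$\mathbb E\big[(\operatorname{gap}_\mu(x)-\operatorname{gap}_\mu(x'))^+\big]\ge q\operatorname{gap}_\mu(x).$$

*(ii) If $\operatorname{gap}_\mu(x)<1/2$, then for each cluster of $x$, an execution of CHM flips exactly that cluster with probability at least $q$.*

*Proof.* CHM chooses $l=0$ with probability $1/(n+1)$, and chooses any given arc with probability at least $1/(n(n+1))$. If $r=K=1$, every cluster is an arc. The costs of the clusters sum to the gap, so both statements follow.

Now let $0<r<1$. Any given subset of an arc of length at most $\ell_0$ is exactly the flipped set with probability at least
$$q_0=\frac{\min\{r,1-r\}^{\ell_0}}{n(n+1)}\ge n^{-O(1)}.$$
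Put $q=q_0/(2\sqrt m\,n)$. By Lemma 1, every string with gap below $1/2$ is $\mathbf 1$-clean, including $x^\mu$. If $x$ is clean, each of its clusters lies in a block. This proves (ii), and it proves (i) for clean $x$. If $x$ is not clean, CHM performs the repair of Lemma 1 with probability at least $q_0$. The expected gain is then at least $q_0/2\ge q\operatorname{gap}_\mu(x)$. □

Combining these lemmas gives the main result.

**Theorem 1.** *Let $m\ge2$, $K\ge1$, $\phi\ge1$ and $r$ be constants, with $0<r<1$ or $r=K=1$. There is a constant $b$ such that w.h.p. the adjacent MNK-landscape has the following property. For all $\theta\ge n^b$ and $H\ge n^b\theta$, and for every initial population, Algorithm 1 with PBI, CHM and $T=N$ obtains exactly the PS in its archive in expected runtime*

- *$O(Nn^2\log n)$ if $r=K=1$;*
- *$Nn^{O(1)}$ if $0<r<1$.*

*In particular, the expected runtime is polynomial for $\theta=n^b$ and $H=n^{2b}$.*

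*Proof.* Choose an integer $b$ so large that Lemma 8 applies and
$$2\sqrt m\,\zeta\le q/(2n),\qquad 5\sqrt m\,n/\theta\le n^{-b_2}.$$
Suppose that an offspring $y$ has $\operatorname{gap}_\mu(y)\le\gamma_0$ for some $\mu\ge0$. By Lemma 8(i), every later solution of its keeper lies in $S(\gamma_0+1/n)$. By Lemmas 8(ii) and 7, that solution must equal $y$. Thus **$y$ is kept forever and is mutated in every later generation**.

Fix a Pareto optimal $x^*$. By Lemma 5, there is $\mu\ge0$ with $\operatorname{gap}_\mu(x^*)\le\gamma_0$. All gaps below refer to this $\mu$. We bound the time to create $x^*$ in two phases.

The first phase ends when an offspring has gap at most $\gamma_0$. Let $G_t$ be the smallest gap of an offspring in the first $t$ generations. Suppose that $G=G_t>\gamma_0$, and let $y$ attain it. In generation $t+1$, the keeper of $y$ mutates some $x$ with $\operatorname{gap}(x)\le G+q/(2n)$. Let $x'$ be the result. Then $G_t-G_{t+1}\ge(G-\operatorname{gap}(x'))^+$.

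If $\operatorname{gap}(x)\ge G$, then Lemma 9(i) and $G\ge1/n$ give
$$\mathbb E\big[(G-\operatorname{gap}(x'))^+\big]\ge q\operatorname{gap}(x)-q/(2n)\ge qG/2.$$
If $\operatorname{gap}(x)<G$, we count the outcome $x'=x$ as well as the improving outcomes. The expectation is then at least $q(G-\operatorname{gap}(x))+q\operatorname{gap}(x)=qG$.

Thus $G_t$ has multiplicative drift $q/2$ while it exceeds $\gamma_0$ (cf. Doerr, Johannsen, and Winzen 2012). Iterating and applying Markov's inequality gives
$$\Pr[G_t>\gamma_0]\le(1-q/2)^{t-1}\sqrt m\,n/\gamma_0.$$
So the first phase ends within $O(q^{-1}\log n)$ generations, except with probability $n^{-b_1-1}$.

The second phase starts with an offspring $y$ of gap at most $\gamma_0$. Consider the path that flips the clusters of $y$ one at a time to reach $x^\mu$, and then flips the clusters of $x^*$ one at a time to reach $x^*$. Costs are nonnegative and additive, so every string on this path has gap at most $\gamma_0$.

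A string with gap at most $\gamma_0$ and $k$ clusters yields $2^k$ members of $S(\gamma_0)$. By Lemma 7, the path therefore has at most $2b_1\log_2n$ steps. Each string on it is kept once it has been created. By Lemma 9(ii), its successor is then created with probability at least $q$ in every generation. By a Chernoff bound, $x^*$ is created within $O(q^{-1}\log n)$ further generations, except with probability $n^{-b_1-1}$.

The PS has at most $n^{b_1}$ members. Hence all of them are created within $O(q^{-1}\log n)$ generations with probability at least $1-2/n$. This holds from every population, so repeating the argument bounds the expected number of generations by $O(q^{-1}\log n)$.

By Lemma 7, Pareto optimal solutions have distinct objective vectors. Once all have been created, the archive contains exactly these solutions. Multiplying the number of generations by $N$ completes the proof. □

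## Analysis on the Role of the Operator

We now show that Theorem 1 fails for SBM, and for CHM with $r=1$ when $K\ge2$. Random landscapes contain short traps. Since PBI can retain dominated solutions, we must prove that every subproblem rejects the intermediate states of a trap.

Let $\ell=\lfloor\alpha'\ln n/\ln\ln n\rfloor$ for a small constant $\alpha'>0$. For an arc $I=[s..s+\ell-1]$, define
$$\tau^A(x)=\tfrac12x[s]+\sum_{i=s}^{s+\ell-2}\mathbb I\big(x[i]=x[i+1]\big)$$
and, if $K\ge2$,
$$\tau^B(x)=\tfrac12x[s]+\mathbb I\big(x[s]=x[s+2]\big)+\sum_{i\in I\setminus\{s,s+2\}}(1-x[i]).$$
The *target* is the pattern $1^\ell$ for $\tau^A$, and the pattern $101\,0^{\ell-3}$ for $\tau^B$. In both cases the target has value $\ell-\frac12$ and the zero pattern has value $\ell-1$. Every other pattern has value at most $\ell-\frac32$ and is called *intermediate*.

**Lemma 10.** *Fix a constant $b\ge0$ and one of these functions $\tau$. W.h.p. the second half contains an arc $I$ of length $\ell$ with the following properties.*

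*(i) Every Pareto optimal solution equals the target on $I$.*

*(ii) For every $x$ that is intermediate on $I$, some $y\in Y_I$ satisfies $g(y|\lambda)<g(x|\lambda)$ for all weight vectors $\lambda$. This holds for weighted sum, Tchebycheff, and PBI with $\theta\le n^b$.*

*Proof.* Write $\tau=\sum_i\tau_i$, where $\tau_i$ collects the terms whose leftmost bit is $x[i]$, and is zero if there are none. Each $\tau_i$ depends only on window $i$ and takes values in $[0,\frac32]$. For $w\in[\frac14,\frac12]^m$, call $I$ a *$w$-trap* if
$$W_i(a)\in\tau_i(a)w+[0,\ell^{-2}]^m\qquad\text{for all }i\in[s-K..s+\ell-1]\text{ and all }a.$$
For small $\alpha'$, this event has probability at least $(\ell^{-2m}/\phi)^{2^{K+1}(\ell+K)}\ge n^{-1/2}$. The second half has $\Omega(n/\ell)$ candidate arcs that involve disjoint sets of tables. So w.h.p. it contains a $w$-trap for every $w$ in a fixed finite $(\beta/16)$-net of $[\frac14,\frac12]^m$.

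Choose such a $w$ with
$$|z-4nw-F(0^n)|\le\beta n/4,\tag{3}$$
and let $I$ be a $w$-trap. If $x$ and $x'$ agree outside $I$, then
$$F(x')-F(x)=\big(\tau(x')-\tau(x)\big)w+O(1/\ell).\tag{4}$$
Hence replacing any other pattern by the target improves every objective. This proves (i).

For (ii), let $x^0\in Y_I$ be $x$ with $I$ set to zero. Put $k=\tau(x^0)-\tau(x)\ge\frac12$ and
$$\bar p=z-\frac{4n}k\big(F(x^0)-F(x)\big).$$
Eqs. (3) and (4) give $|\bar p-F(0^n)|\le\beta n/2$. By Lemma 2(iii), $Q_I$ contains the ball of radius $\beta n/2$ around $\bar p$.

Let $p(t)=(1-t)F(x)+tz$ and $t_0=k/(4n+k)\ge1/(9n)$. Substitution shows that
$$p(t_0)=(1-t_0)F(x^0)+t_0\bar p.$$
By convexity, $Q_I$ contains the ball of radius $t_0\beta n/2\ge\beta/18$ around $p(t_0)$.

Take $\gamma=o(1)$ from Lemma 4 with $b_0=b+1$. Since $z\notin Q_I$, there is $t\in[t_0,1)$ such that $p(t)$ lies in $Q_I$ at distance exactly $\gamma$ from the boundary. Let $p^*$ be a nearest boundary point and put $\mu=(p^*-p(t))/\gamma$. A supporting hyperplane at $p^*$ is tangent to the ball of radius $\gamma$ around $p(t)$, so $p^*$ maximizes $\mu\cdot p$ over $Q_I$. Lemma 4 gives $y\in Y_I$ with $|F(y)-p(t)|\le n^{-b-1}$.

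Each of the three functions $g$ is positively homogeneous and $(1+n^b)$-Lipschitz as a function of $z-F$. Each also satisfies $g(x|\lambda)\ge n/m$. Therefore,
$$g(y|\lambda)\le(1-t)g(x|\lambda)+\frac2n\le g(x|\lambda)-\frac1{9m}+\frac2n<g(x|\lambda).\qquad\square$$

**Theorem 2.** *Let $m\ge2$, $K\ge1$, $\phi\ge1$ and $b\ge0$ be constants. W.h.p. the following holds for Algorithm 1 with every $H$ and $T$, and with weighted sum, Tchebycheff, or PBI with $\theta\le n^b$.*

*(i) With SBM, there is an initial population from which the expected runtime to find any Pareto optimal solution is $n^{\Omega(\log n/\log\log n)}$.*

*(ii) If $K\ge2$, then with CHM and $r=1$ there is an initial population from which no Pareto optimal solution is ever found.*

*Proof.* Take $I$ from Lemma 10, using $\tau^A$ for (i) and $\tau^B$ for (ii). Start each subproblem at a minimizer of its function over $Y_I$. By Lemma 10(ii), every subproblem rejects every intermediate offspring. So each subproblem holds a minimizer over $Y_I$ until a single mutation turns the zero pattern on $I$ into the target. By Lemma 10(i), no Pareto optimal solution is created before then.

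SBM creates $1^\ell$ from $0^\ell$ with probability $n^{-\ell}$, which proves (i). CHM with $r=1$ flips an arc, and no arc contains $s$ and $s+2$ while avoiding both $s+1$ and $s+3$. This proves (ii). □

## Conclusions

This paper shows that MOEA/D with CHM computes the exact Pareto set of almost every adjacent MNK-landscape in expected polynomial time, for constant $m$ and $K$ and suitable polynomial parameters. CHM supplies the moves that interacting bits require, and PBI retains the solutions through which these moves pass. The guarantee holds from every initial population, and the corresponding statement for SBM is false. The usual choice $r=1$ gives this guarantee exactly when $K=1$, so flip probabilities below one are needed for wider interactions.

The upper bound uses global replacement and a large population. The lower bounds use unfavorable initial populations. It remains open whether SBM also needs superpolynomial time from a uniformly random population, and how far the population and neighbor sizes in Theorem 1 can be reduced.
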